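\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Fidelity estimation with sequential local measurements is almost exponentially hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Direct fidelity estimation (DFE) compares a prepared quantum state with a known pure target without full tomography. With nonadaptive single-qubit measurements, some targets require exponentially many copies. Adaptivity removes this cost for the easier task of certification, and it has been conjectured that local operations and classical communication (LOCC) also make DFE efficient for every target. Here we prove that when $m$ qubits are measured in a prescribed order with unlimited classical feed-forward, estimating the fidelity to any fixed additive error below $1/4$ requires $2^{m^{1-o(1)}}$ copies for some targets. This matches the cost of nonadaptive Pauli measurements up to the $o(1)$ term. For any fixed $\alpha<1$, the bound still holds if arbitrary LOCC is allowed inside a sliding window of $m^\alpha$ qubits and $m^\alpha$ qubits are stored for a joint measurement. The proof constructs a superposition of two branches whose coherence survives measurement only where the branches are correlated as if they shared Popescu--Rohrlich boxes. A fault-tolerant computation on these boxes cancels almost all of the remaining signal.
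\end{abstract}
\maketitle

\section{Introduction}

The fidelity $\bra\psi\rho\ket\psi$ between a prepared $m$-qubit state $\rho$ and a known target $\ket\psi$ is a single number, and projecting onto the target gives it to error $\epsilon$ from $O(\epsilon^{-2})$ copies. This projection is generally as difficult as the preparation under test, so experiments measure the qubits individually. Direct fidelity estimation (DFE) with Pauli measurements works for every target, at a cost of $O(2^m/\epsilon^2)$ copies~\cite{FL,dSLP}. The bound has recently been lowered to $o(2^{0.9675m})/\epsilon^2$~\cite{ADLY}, which is still exponential.

Typical targets are much easier. Almost every state can be certified from polynomially many copies with single-qubit measurements~\cite{HPS}, and such tests can tolerate a constant infidelity~\cite{CLSW,CLS,Du}. For Haar-typical targets, any two fixed fidelity thresholds can be separated at polynomial cost~\cite{CaoBai}. In the worst case, however, Gupta, He, and O'Donnell proved an exponential lower bound for measurements that are nonadaptive on all but a small fraction of the qubits~\cite{GHO}.

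There are good reasons to hope that adaptivity removes this obstacle. Any two orthogonal pure states can be distinguished perfectly by measuring the qubits in any prescribed order with feed-forward~\cite{Walgate}. Every pure state can be certified from $O(m/\epsilon)$ copies by measuring the qubits in order, except for one that is kept until the end~\cite{GHO}. That test is only guaranteed to accept states of infidelity at most $\epsilon/2m$, so it does not estimate the fidelity. Wong et al.\ based a scheme for subspace tomography on DFE, and proposed a conjecture under which DFE of every pure state has constant cost with local operations and classical communication (LOCC)~\cite{Wong}. The lower bounds of Refs.~\cite{GHO,CaoBai} do not apply to measurements that adapt throughout a copy.

In this work we show that for some targets feed-forward gives almost no advantage. If the qubits are measured in a prescribed order, even approximately, then $2^{m^{1-o(1)}}$ copies are needed to estimate the fidelity to constant error. This is the natural setting for a stream of photons, and it contains all of the single-qubit protocols above. Certification and fidelity estimation are therefore almost exponentially far apart in the same measurement model.

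We first define the measurements. We then construct states that force any such measurement to imitate nonlocal boxes~\cite{PR}, and use the boxes to hide the fidelity. Several ingredients are borrowed. Superpositions of product states with noncoplanar Bloch vectors, and measurements that keep two branches equally likely, both appear in Ref.~\cite{GHO}. Computation with nonlocal boxes is due to van Dam~\cite{vanDam} and was extended to noisy boxes in Ref.~\cite{Brassard}. Our error correction follows the sum-check and coded-computation methods~\cite{LFKN,Spielman}, and our basic polynomial is a version of the dual polynomial for OR~\cite{Spalek,BT}. We end with the consequences for DFE, subspace tomography, and tolerant certification.

\section{Summary of results}

\begin{table}[h]
\begin{tabular}{|l||c|c|}
\hline
Measurements & Certification & Fidelity estimation\\ \hline\hline
Nonadaptive product measurements & $2^{\Theta(m)}$~\cite{FL,GHO} & $2^{\Theta(m)}$~\cite{FL,GHO}\\ \hline
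One-way LOCC in a prescribed order & $\poly(m)$~\cite{GHO} & $2^{m^{1-o(1)}}$ (Corollary~\ref{cr:copies})\\ \hline
LOCC with window $m^\alpha$ and $m^\alpha$ stored qubits & $O(m)$~\cite{GHO} & $2^{m^{1-o(1)}}$ (Corollary~\ref{cr:store})\\ \hline
Arbitrary measurements & $O(1)$ & $O(1)$\\ \hline
\end{tabular}
\caption{Number of copies for the hardest $m$-qubit target. Certification separates $\rho=\ket\psi\bra\psi$ from fidelity at most $1/2$. Estimation is to a fixed additive error below $1/4$, and $0<\alpha<1$ is fixed. In the second row, the qubit kept by the test of Ref.~\cite{GHO} is measured in its turn using Eq.~\eqref{eq:cut}.\label{table}}
\end{table}

TABLE~\ref{table} compares our bounds with earlier ones. The new entries follow from Theorem~\ref{th:main}. It gives two states whose fidelities with one target differ by almost $1/2$, while their outcome distributions are within $e^{-m^\alpha}$ of each other. This is a form of data hiding~\cite{TDL} in which the hidden difference has constant operator norm. The usual relaxation to measurements with positive partial transpose cannot prove it, because those measurements detect every such difference with constant bias~\cite{LW}.

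The target is an equal superposition of two branches, which we call Alice and Bob. They are terms of the wave function, not parties who measure. Each branch is itself a superposition over classical labels, $a$ for Alice and $b$ for Bob. Section~\ref{sec:boxes} shows that after the measurement, coherence survives only between labels that form a nearly correct run of a protocol with nonlocal boxes. Section~\ref{sec:hide} builds a function $X(a,b)$ that has mean close to one, is realized by random phase flips, and almost vanishes on every nearly correct run. These phase flips change the fidelity while remaining invisible.

The order of the qubits matters in our proof. For unrestricted LOCC we prove only that the cost of \emph{exactly unbiased} DFE is exponential (Appendix~\ref{app:conj}). This refutes the conjecture of Ref.~\cite{Wong}, but unlike Theorem~\ref{th:main} it gives no bound at constant error.

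\section{LOCC measurements with a window}

\begin{definition}
Let party $j$ hold qubit $j$, for $1\le j\le m$. An LOCC measurement is a finite sequence of steps. In each step one party applies a local instrument and announces the outcome, where the party and the instrument may depend on all earlier outcomes. The measurement has \emph{window} $w$ if party $j$ never acts after a party $k\ge j+w$ has acted. The set of these measurements is $\mathcal M_w$.
\end{definition}

Thus $\mathcal M_1$ is one-way LOCC and $\mathcal M_m$ is unrestricted LOCC. Our bounds do not depend on the number of steps or outcomes, so they also hold for limits of such measurements.

Let $D_w(\rho,\rho')$ be the largest total variation distance between the outcome distributions of $\rho$ and $\rho'$ over $\mathcal M_w$. An estimator measures one copy at a time and may choose each measurement using the earlier copies. By replacing the copies one by one, $t$ copies give distance at most $tD_w$. Following Ref.~\cite{Wong}, the DFE cost $Z_{\mathcal M}(\mathcal O)$ is the infimum of $\sum_i|f_i|R_i$ over decompositions $\mathcal O=CI+\sum_if_iO_i$, where $O_i$ is measured in $\mathcal M$ with outcome values in an interval of length $R_i$. It follows that
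\begin{equation}\label{eq:Z}
|\tr[\mathcal O(\rho-\rho')]|\le Z_{\mathcal M_w}(\mathcal O)\,D_w(\rho,\rho').
\end{equation}

Our states occupy consecutive groups of qubits $A_1,\dots,A_g,B$, with $\lceil w\rceil$ idle qubits in the state $\ket0$ between neighboring groups. A measurement in $\mathcal M_w$ must finish with each group before it touches a later one. Given the earlier outcomes, it therefore measures $A_i$ with a POVM whose elements are products of single-qubit positive operators. We refine these to rank one and call the result a \emph{grouped measurement}. Its elements on $A=A_1\cdots A_g$ are $E_v=\lambda_v\bigotimes_j(I+n_j\cdot\vec\sigma)$, where $\lambda_v\ge0$ and the outcome $v$ specifies unit vectors $n_j\in\mathbb R^3$. Even with an arbitrary joint measurement on $B$,
\begin{equation}\label{eq:grouped}
D_w(\rho,\rho')\le\sup_{\text{grouped}}\ \frac12\sum_v\norm{\tr_A[E_v(\rho-\rho')]}_1 .
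\end{equation}

\begin{definition}
For an operator $\omega$ on a set of qubits and a list $v=(n_j)$ of unit vectors, write $\omega(v)=\tr[\omega\bigotimes_j(I+n_j\cdot\vec\sigma)]$. A function $\Phi(v)\ge0$ has \emph{mass} at most $K$ if there is a positive operator $\omega$ with $\tr\omega\le K$ and $\Phi(v)\le\omega(v)$ for all $v$.
\end{definition}

Mass bounds add under sums, and they multiply under products of functions on disjoint sets of qubits. If $\Phi$ has mass at most $K$, then $\sum_v\lambda_v\Phi(v)\le K$ for every POVM with elements of the form $E_v$. A product state with Bloch vectors $\beta_j$ has $\omega(v)=\prod_j(1+n_j\cdot\beta_j)$.

\section{Forced nonlocal boxes\label{sec:boxes}}

A Popescu--Rohrlich box takes bits $x,y$ and returns individually uniform bits $a,b$ with $a\oplus b=xy$~\cite{PR}. We want to enforce this relation between the labels of the two branches. The first step is an encoding of a real vector that no complete local measurement can avoid reading.

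\begin{definition}
Let $r\ge3$, let $\theta=r^{-8}$, and let $\mu$ be the probability density proportional to $e^{-|t|^2/2}$ on $[-1,1]^r$. A \emph{register of dimension $r$} has $r^{27}$ qubits for each triple $i_1<i_2<i_3$ of coordinates, and hence at most $r^{30}$ qubits. If qubit $j$ belongs to that triple, set $z_j(t)=\theta\,(t_{i_1},t_{i_2},t_{i_3})$. An \emph{encoding} is a map $\beta(z)=\beta(0)+Gz$ on $\mathbb R^3$ with $|\beta(0)|\le2/5$ and $G$ orthogonal. It represents $t$ by the product state with Bloch vectors $\beta(z_j(t))$. Define
\begin{equation}
P(t,v)=\mu(t)\prod_j\bigl[1+n_j\cdot\beta(z_j(t))\bigr],\qquad P(v)=\int P(t,v)\,dt .
\end{equation}
The posterior is $\pi_v=P(\cdot,v)/P(v)$, and its mean is $\bar t_v$.
\end{definition}

Whatever the measurement directions are, at most two linear combinations of the coordinates remain uncertain.

\begin{lemma}\label{lm:loc}
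For all large $r$, every encoding, and every $v$, there is an orthogonal projector $Q_v$ of rank $r-2$ such that
\begin{equation}
\E_{\pi_v}e^{|t-\bar t_v|^2/4}\le3,\qquad \pi_v\bigl[\,|Q_v(t-\bar t_v)|>r^{-4}\bigr]\le e^{-r^2}.
\end{equation}
\end{lemma}

Now let Alice encode a vector $s$ with $\beta_x$, and let Bob encode a vector $t$ with $\beta'_y$, where
\begin{equation}
\begin{aligned}
\beta_0(z)&=(z_1,\ z_2,\ z_3),&\qquad \beta_1(z)&=(\tfrac14-z_1,\ z_2,\ \tfrac14-z_3),\\
\beta'_0(z)&=(\tfrac14-z_1,\ z_2,\ z_3),& \beta'_1(z)&=(z_1,\ \tfrac14-z_2,\ z_3).
\end{aligned}
\end{equation}
Direct substitution gives
\begin{equation}\label{eq:twist}
\beta_x(z)-\beta'_y\bigl((-1)^{xy}z\bigr)=(1-\ell_{xy}\cdot z)\,\Delta_{xy},\qquad \Delta_{xy}=\beta_x(0)-\beta'_y(0),
\end{equation}
with $\ell_{00}=(8,0,0)$, $\ell_{01}=(0,8,0)$, $\ell_{10}=(0,0,8)$, and $\ell_{11}=0$.

Equation~\eqref{eq:twist} is the main idea. A measurement that preserves coherence must not reveal the branch, so its directions must be almost orthogonal to $\Delta_{xy}$. In those directions Alice's encoding of $s$ looks exactly like Bob's encoding of $(-1)^{xy}s$. By Lemma~\ref{lm:loc} both vectors are read accurately, so $t\approx(-1)^{xy}s$. This does not conflict with Tsirelson's bound, since the measurement that preserves the coherence depends on both inputs.

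To state this precisely, fix $x,y$ and substitute $t\mapsto(-1)^{xy}t$ in Bob's branch, which leaves $\mu$ unchanged. Write $P,\pi_v,\bar s_v$ for Alice's quantities and $P',\pi'_v,\bar t_v$ for Bob's after the substitution. With $\sgn0=1$, define
\begin{equation}
\phi_v(i)=\max\bigl\{\pi_v[\sgn s_i\ne\sgn\bar s_{v,i}],\ \pi'_v[\sgn t_i\ne\sgn\bar s_{v,i}]\bigr\}^{1/2},\qquad \bar\phi_v=\frac1r\sum_{i=1}^r\phi_v(i).
\end{equation}

\begin{lemma}\label{lm:twist}
For all large $r$ and all $x,y$, the function $\sqrt{P(v)P'(v)}\,\bar\phi_v$ has mass at most $r^{-1/7}$.
\end{lemma}

The signs of a typical coordinate thus act as the outputs of a box. A measurement can spoil any one coordinate that it knows in advance, so we let a later register choose the coordinate.

\begin{definition}
For an integer $M$, let $r$ be the power of two in $[M^7,2M^7)$ and let $r'=M\log_2r$. A \emph{batch} consists of $M$ data registers of dimension $r$ and one index register of dimension $r'$, with independent vectors drawn from the corresponding densities $\mu$. On input $x\in\{0,1\}^M$, Alice encodes data register $l$ with $\beta_{x_l}$ and the index register with $\beta_0$. The signs of the index vector specify in binary a list $\mathbf i\in\{1,\dots,r\}^M$. Her output $a\in\{0,1\}^M$ is defined by letting $(-1)^{a_l}$ be the sign of coordinate $i_l$ of data vector $l$. Let $\varrho_{x,a}$ be the integral of the resulting product state over all vectors with output $a$. Define $\varrho'_{y,b}$ in the same way for Bob, with $\beta'_{y_l}$ on the data registers and $\beta_0$ on the index register.
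\end{definition}

These operators have trace $2^{-M}$ and act on at most $M^{212}$ qubits when $M$ is large. For several batches we take tensor products.

\begin{lemma}\label{lm:box}
Let $M$ be large and $\kappa=M^{-3/4}$. Place the data registers of $k$ batches in one group and their index registers in the next. For all inputs $x,y\in\{0,1\}^{kM}$ and every grouped measurement,
\begin{equation}
\sum_v\lambda_v\sum_{a,b}\sqrt{\varrho_{x,a}(v)\,\varrho'_{y,b}(v)}\ e^{\kappa\,\#\{l:\ a_l\oplus b_l\ne x_ly_l\}}\le M^{28k}.
\end{equation}
\end{lemma}

Each violated box costs a factor $e^{-\kappa}$ in coherence, up to a polynomial factor per batch. The lemmas are proved in Appendix~\ref{app:proofs}.

\section{Hiding the fidelity\label{sec:hide}}

The rest of the construction is classical.

\begin{definition}
A \emph{box protocol} consists of $S$ boxes divided into consecutive rounds. Alice's input $x_l(a)$ to box $l$ is a function of her outputs in earlier rounds, and likewise for Bob's input $y_l(b)$. For arbitrary $a,b\in\{0,1\}^S$, box $l$ is \emph{faulty} if $a_l\oplus b_l\ne x_l(a)y_l(b)$, and $\err(a,b)$ is the number of faulty boxes. For a real function $X(a,b)$, let $\norm X_\pm$ be the minimum of $\sum_kc_k$ over expansions
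\begin{equation}\label{eq:expand}
X(a,b)=\sum_kc_k\chi_k(a)\chi'_k(b),\qquad c_k\ge0,\quad \chi_k(a),\chi'_k(b)\in\{\pm1\}.
\end{equation}
\end{definition}

This norm is at least $\max|X|$ and is submultiplicative under pointwise products. We want a protocol and a function of bounded norm that has mean close to one but is tiny whenever few boxes are faulty.

Fix an integer $d\ge4$, let $h$ be a large integer, and set
\begin{equation}
N=h^d,\qquad \Gamma=h^{d-3}.
\end{equation}
A \emph{shared bit} is the XOR of a bit determined by $a$ and a bit determined by $b$. A \emph{tally} is a list of $N$ shared bits $e_1,\dots,e_N$. Its \emph{correlation} is $u=N^{-1}\sum_j(-1)^{e_j}$, which satisfies $\norm u_\pm\le1$. Hence $\norm{F(u)}_\pm\le\norm F$ for every polynomial $F$, where $\norm F$ is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lm:poly}
Fix $0<\eta\le1$. For all large $h$ there are real polynomials with the following properties.
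\begin{enumerate}
\item[(a)] $F(0)=1$, $\norm F\le2+\eta$, and $|F|\le e^{-\sqrt h}$ on $[1-2/h,1]$.
\item[(b)] For each integer $q\ge1$: $\norm{g_q}\le37^q$, $g_q\ge0$ on $[-1,1]$, $g_q(u)+g_q(-u)=1$, and $g_q\le e^{-q\sqrt h}$ on $[-1,-1+1/h]$.
\end{enumerate}
\end{lemma}

The outputs of $N$ boxes with zero inputs form a tally. Its correlation $u_0$ is near zero for random $a,b$, and near one when few boxes are faulty. So $F(u_0)$ is a first approximation to the function we want. To improve it, the protocol computes $u_0$ \emph{exactly}, including the effect of the faults, and we subtract the residual value of $F(u_0)$. Fix a prime $p$ with $2N<p\le4N$, so that $Nu\bmod p$ determines $u$.

\begin{lemma}\label{lm:compute}
There is an absolute constant $c$ such that the following holds for fixed $d$ and all large $h$. Given a tally with correlation $u$, one can append at most $h^{d+c}$ boxes in at most $h^c$ rounds that produce $\lceil\log_2p\rceil$ new tallies. If at most $\Gamma$ of these boxes are faulty, the correlation of the $j$th new tally is within $1/h$ of $(-1)^{\xi_j}$, where $\xi_j$ is the $j$th binary digit of $Nu\bmod p$.
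\end{lemma}

The subtraction leaves a new residual, which is treated in the same way. A smaller residual lets us afford a polynomial $g_q$ of larger norm, and therefore of higher accuracy. As a result, each repetition multiplies the logarithm of the residual by a power of $h$, while the numbers of boxes only add.

\begin{lemma}\label{lm:kernel}
There is an absolute integer $c_0\ge1$ such that the following holds for fixed $d\ge4$, fixed $0<\eta\le1/2$, and all large $h$. There are a box protocol with at most $h^{d+c_0}$ boxes in at most $h^{c_0}$ rounds and a function $X$ such that
\begin{equation}
\norm X_\pm\le2+2\eta,\qquad \E_{a,b}X\ge1-\eta,\qquad |X(a,b)|\le e^{-h^d}\ \text{ whenever }\err(a,b)\le\Gamma,
\end{equation}
where the mean is over independent uniform $a$ and $b$.
\end{lemma}

Running this protocol on the batches of Section~\ref{sec:boxes} gives the main result.

\begin{theorem}\label{th:main}
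Fix $0<\alpha<1$ and $0<\eta\le1/2$. For every sufficiently large $m$ there are an $m$-qubit pure state $\ket\psi$ and density operators $\rho_+,\rho_-$ such that
\begin{equation}
\bra\psi\rho_+\ket\psi-\bra\psi\rho_-\ket\psi\ge\frac12-\eta,\qquad D_{m^\alpha}(\rho_+,\rho_-)\le e^{-m^\alpha}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Both $\rho_+$ and $\rho_-$ are obtained from the target by random phase flips in the computational basis. The target can also be chosen to have a preparation circuit of polynomial size.

\section{DFE cost: Consequences}

In this section $0<\alpha<1$ is fixed, $w=m^\alpha$, and $m$ is large.

\begin{corollary}\label{cr:copies}
Fix $\epsilon<1/4$. For some target, estimating the fidelity to additive error $\epsilon$ with probability $2/3$ using measurements in $\mathcal M_w$ requires at least $e^{m^\alpha}/3$ copies.
\end{corollary}

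Take $\eta<1/2-2\epsilon$. The estimator then distinguishes $\rho_+$ from $\rho_-$, which requires total variation distance at least $1/3$. Since $\mathcal M_w$ grows with $w$, we may apply this with any larger exponent below one. The worst-case number of copies is therefore $2^{m^{1-o(1)}}$, both for $\mathcal M_w$ and for one-way LOCC.

\begin{corollary}\label{cr:cost}
Fix $\epsilon<1/4$. For some target, every Hermitian $\mathcal O$ within $\epsilon$ of $\ket\psi\bra\psi$ in operator norm has $Z_{\mathcal M_w}(\mathcal O)=\Omega(e^{m^\alpha})$.
\end{corollary}

This follows from Eq.~\eqref{eq:Z}, because $\tr[\mathcal O(\rho_+-\rho_-)]\ge1/2-\eta-2\epsilon$. No choice of sampling weights or cutoffs can avoid the cost. The fidelity is also the only entry of $\rho$ projected onto the span of $\ket\psi$. Hence the subspace tomography task of Ref.~\cite{Wong}, in which $\rho$ need not lie in the subspace, is almost exponentially hard with $\mathcal M_w$ already in dimension one.

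The difficulty remains for states that are close to the target.

\begin{corollary}\label{cr:tol}
Fix $1<C<2$. For some target and every $0<\epsilon\le1/3$, distinguishing infidelity at most $\epsilon/C$ from infidelity at least $\epsilon$ with probability $2/3$ using $\mathcal M_w$ requires at least $e^{m^\alpha}/3$ copies.
\end{corollary}

Take $\eta\le\min\{1/6,\,1/C-1/2\}$ and let $\delta_\pm$ be the infidelity of $\rho_\pm$. Then $1/3\le\delta_-\le1$ and $\delta_+\le(1/2+\eta)\delta_-$. Give each of $\rho_\pm$ weight $\epsilon/\delta_-$ in a mixture with the target. The mixtures have the required infidelities, and mixing does not increase $D_w$.

Finally, a limited amount of quantum storage does not help.

\begin{corollary}\label{cr:store}
Corollaries~\ref{cr:copies}--\ref{cr:tol} still hold if up to $m^\alpha$ adaptively chosen parties, at their last step, put their qubits aside to be measured jointly at the end of the copy.
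\end{corollary}

Every operator $Y$ on one qubit and another system satisfies
\begin{equation}\label{eq:cut}
Y=\sum_{n}\frac{I+3n\cdot\vec\sigma}{2}\otimes\tr_1\Bigl[\frac{I+n\cdot\vec\sigma}{6}\,Y\Bigr],
\end{equation}
where $n$ runs over the six signed coordinate axes. The first factor has trace norm $3$. Replacing each storage step by a random Pauli measurement therefore gives a measurement in $\mathcal M_w$ and reduces the distance by a factor of at most $3^{m^\alpha}$. This factor is absorbed by applying Theorem~\ref{th:main} with a larger exponent.

\section{Discussion and Conclusion}

Feed-forward is powerful because one can always choose a basis for the next qubit that does not distinguish two given branches. Our construction turns this fact against the experimenter. The available bases are determined by the target, and the target can be designed so that using them creates correlations between the branches that are stronger than quantum correlations. Those correlations support a computation that cancels the signal. We conclude that sequential local measurements certify every pure state with polynomially many copies, but need $2^{m^{1-o(1)}}$ copies to estimate the fidelity in the worst case.

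The bound is asymptotic, and we have not tried to reduce its very large constants. Three questions remain. First, the target depends on the prescribed order, and we do not know whether an almost exponential bound holds at constant error when the order can be chosen freely. Second, our two-branch construction stops at the factor $2$ in Corollary~\ref{cr:tol}, and we do not know whether larger tolerance factors are equally expensive. Third, we leave open whether the sequential cost is $2^{\Theta(m)}$ or $2^{o(m)}$.

\begin{thebibliography}{99}
\bibitem{FL} S. T. Flammia and Y.-K. Liu, Direct fidelity estimation from few Pauli measurements, Phys. Rev. Lett. \textbf{106}, 230501 (2011).
\bibitem{dSLP} M. P. da Silva, O. Landon-Cardinal, and D. Poulin, Practical characterization of quantum devices without tomography, Phys. Rev. Lett. \textbf{107}, 210404 (2011).
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Sublinear copies suffice for fidelity estimation with Pauli measurements, arXiv:2609.35547.
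\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, Nat. Phys. \textbf{21}, 1834 (2025).
\bibitem{CLSW} A. Coladangelo, J. Li, J. Slote, and E. Wu, The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements, arXiv:2602.11616.
\bibitem{CLS} A. Coladangelo, J. Li, and J. Slote, Robust quantum state certification and uncertainty principles for total influence, arXiv:2607.27184.
\bibitem{Du} Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, Certifying localizable quantum properties with constant sample complexity, arXiv:2509.17580.
\bibitem{CaoBai} Y. Cao and G. Bai, Sharp transitions of copy complexity in local certification of typical pure states, arXiv:2611.34742.
\bibitem{GHO} M. Gupta, W. He, and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, STOC 2026, arXiv:2506.11355.
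\bibitem{Walgate} J. Walgate, A. J. Short, L. Hardy, and V. Vedral, Local distinguishability of multipartite orthogonal quantum states, Phys. Rev. Lett. \textbf{85}, 4972 (2000).
\bibitem{Wong} Y. Wong, M. Yuan, K. He, S. Chakram, A. Seif, D. I. Schuster, and L. Jiang, Efficient quantum tomography of a polynomial subspace, arXiv:2503.00255.
\bibitem{PR} S. Popescu and D. Rohrlich, Quantum nonlocality as an axiom, Found. Phys. \textbf{24}, 379 (1994).
\bibitem{vanDam} W. van Dam, Implausible consequences of superstrong nonlocality, Nat. Comput. \textbf{12}, 9 (2013).
\bibitem{Brassard} G. Brassard, H. Buhrman, N. Linden, A. A. M\'ethot, A. Tapp, and F. Unger, Limit on nonlocality in any world in which communication complexity is not trivial, Phys. Rev. Lett. \textbf{96}, 250401 (2006).
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, Algebraic methods for interactive proof systems, J. ACM \textbf{39}, 859 (1992).
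\bibitem{Spielman} D. A. Spielman, Highly fault-tolerant parallel computation, FOCS 1996, p.~154.
\bibitem{Spalek} R. \v{S}palek, A dual polynomial for OR, arXiv:0803.4516.
\bibitem{BT} M. Bun and J. Thaler, Dual lower bounds for approximate degree and Markov--Bernstein inequalities, Inf. Comput. \textbf{243}, 2 (2015).
\bibitem{TDL} B. M. Terhal, D. P. DiVincenzo, and D. W. Leung, Hiding bits in Bell states, Phys. Rev. Lett. \textbf{86}, 5807 (2001).
\bibitem{LW} C. Lancien and A. Winter, Distinguishing multi-partite states by local measurements, Commun. Math. Phys. \textbf{323}, 555 (2013).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{GS} P. Gemmell and M. Sudan, Highly resilient correctors for polynomials, Inf. Process. Lett. \textbf{43}, 169 (1992).
\bibitem{Badziag} P. Badziag, \v{C}. Brukner, W. Laskowski, T. Paterek, and M. \.{Z}ukowski, Experimentally friendly geometrical criteria for entanglement, Phys. Rev. Lett. \textbf{100}, 140403 (2008).
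\bibitem{BV} J. Bri\"et and T. Vidick, Explicit lower and upper bounds on the entangled value of multiplayer XOR games, Commun. Math. Phys. \textbf{321}, 181 (2013).
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (AMS, 2001).
\end{thebibliography}

\appendix
\section{Proofs of the lemmas and Theorem~\ref{th:main}\label{app:proofs}}

Below, $C$ denotes absolute constants. We use two published inequalities~\cite{BL}.

\emph{Brascamp--Lieb.} If a probability density $e^{-V}$ on a convex set satisfies $\nabla^2V\ge\Sigma^{-1}$ for a constant matrix $\Sigma>0$, then its covariance matrix is at most $\Sigma$.

\emph{Pr\'ekopa--Leindler.} If nonnegative measurable functions on $\mathbb R^r$ satisfy $\sqrt{H_1(s)H_2(t)}\le H((s+t)/2)$ for all $s,t$, then $(\int H_1\int H_2)^{1/2}\le\int H$.

We also record three elementary facts. First, if $\Theta\ge0$ does not depend on $v$, then $\int P(t,v)\Theta(t)\,dt$ has mass at most $\E_\mu\Theta$. Second, under $\mu$ the coordinates are independent and symmetric, and $\mu[|t_i|\le\tau]\le2\tau$. Third, let $\dist(s,t)$ count the coordinates in which $s$ and $t$ have different signs, and let $\nu_\tau(t)$ count those with $|t_i|\le\tau$. Then
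\begin{equation}\label{eq:signs}
\dist(s,t)\le\nu_\tau(t)+|s-t|^2/\tau^2 .
\end{equation}

\subsection{Lemma~\ref{lm:loc}}
\begin{proof}
For large $r$ all Bloch vectors have length at most $1/2$. Let $g_j$ be the gradient of $t\mapsto n_j\cdot\beta(z_j(t))$. It is a constant vector of length $\theta$ supported on the triple of qubit $j$. With $H=\sum_jg_jg_j^T$, we have $-\nabla^2\ln\pi_v\ge I+H/4$.

Let $U$ be an $r\times3$ matrix with orthonormal columns, and let $U_e$ be its $3\times3$ submatrix on a triple $e$. The singular values of $U_e$ are at most one, so the smallest is at least $|\det U_e|$. The Cauchy--Binet formula gives
\begin{equation}
\tr(U^THU)\ge r^{27}\theta^2\sum_e(\det U_e)^2=r^{11}.
\end{equation}
Hence the third smallest eigenvalue of $H$ is at least $r^{11}/3$. Let $Q_v$ project onto the top $r-2$ eigenvectors. Then $-\nabla^2\ln\pi_v\ge\Sigma^{-1}:=I+r^{11}Q_v/12$.

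Multiplying $\pi_v$ by $e^{k\cdot t}$ does not change this Hessian. By the Brascamp--Lieb inequality, the logarithm of the moment generating function has Hessian at most $\Sigma$, so $\E e^{k\cdot(t-\bar t_v)}\le e^{k^T\Sigma k/2}$. Averaging over a centered Gaussian $k$ with covariance $K$ gives
\begin{equation}
\E\,e^{(t-\bar t_v)^TK(t-\bar t_v)/2}\le\det(I-K\Sigma)^{-1/2},
\end{equation}
provided the eigenvalues of $K\Sigma$ are below one. For $K=I/2$ the right side is at most $2(1-6r^{-11})^{-r/2}\le3$. For $K=r^{11}Q_v/24$ it is at most $2^{r/2}$. Markov's inequality then bounds the probability in the lemma by $2^{r/2}e^{-r^3/48}\le e^{-r^2}$.
\end{proof}

\subsection{Lemma~\ref{lm:twist}}
\begin{proof}
\emph{Step 1: comparison with the midpoint.} Drop the subscripts of $\ell_{xy}$ and $\Delta_{xy}$. Let $\bar\beta(z)$ be the average of the two Bloch vectors in Eq.~\eqref{eq:twist}, and put $\bar f_j(t)=1+n_j\cdot\bar\beta(z_j(t))$ and $u_j=n_j\cdot\Delta/2$. The factors of $P(s,v)$ and $P'(t,v)$ for qubit $j$ are
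\begin{equation}
f_j=\bar f_j(s)+u_j[1-\ell\cdot z_j(s)],\qquad f'_j=\bar f_j(t)-u_j[1-\ell\cdot z_j(t)].
\end{equation}
Both lie in $[1/2,3/2]$. Let $t_*=(s+t)/2$ and let $\zeta_j$ be the linear function $\ell\cdot z_j/2$. Since $\bar f_j$ is affine,
\begin{equation}
\frac{f_j+f'_j}{2}=\bar f_j(t_*)+u_j\zeta_j(t-s),\qquad \delta_j:=\frac{f_j-f'_j}{2}=u_j+O(\theta),
\end{equation}
and therefore
\begin{equation}\label{eq:amgm}
\ln\sqrt{f_jf'_j}\le\ln\bigl[\bar f_j(t_*)+u_j\zeta_j(t-s)\bigr]-\tfrac29\delta_j^2 .
\end{equation}

Let $e_1,\dots,e_{2r}$ be the coordinate vectors multiplied by $\pm2r$. The $1$-norm of $t-s$ is at most $2r$, so $t-s=\sum_l\gamma_le_l$ for some probability vector $\gamma$. Also $|\zeta_j(e_l)|\le8r\theta$. Taylor's theorem gives
\begin{equation}
\ln\bigl[\bar f_j(t_*)+u_j\zeta_j(t-s)\bigr]\le\sum_l\gamma_l\ln\bigl[\bar f_j(t_*)+u_j\zeta_j(e_l)\bigr]+Cr^2\theta^2u_j^2 .
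\end{equation}
Now $u_j^2\le2\delta_j^2+C\theta^2$. For large $r$, the last term of Eq.~\eqref{eq:amgm} absorbs the part proportional to $\delta_j^2$. What remains is at most $Cr^2\theta^4$ per qubit, and at most $Cr^{32}\theta^4=C$ in total.

Define $P_l(t_*,v)=\mu(t_*)\prod_j[\bar f_j(t_*)+u_j\zeta_j(e_l)]$. The product comes from the state with Bloch vectors $\bar\beta(z_j(t_*))+\zeta_j(e_l)\Delta/2$, which does not depend on $v$. So $\int P_l(t_*,v)\,dt_*$ has mass at most one. Using $\sqrt{\mu(s)\mu(t)}=\mu(t_*)e^{-|s-t|^2/8}$, and bounding a weighted geometric mean by a sum, we obtain
\begin{equation}\label{eq:mid}
\sqrt{P(s,v)P'(t,v)}\le Ce^{-|s-t|^2/8}\sum_{l=1}^{2r}P_l(t_*,v).
\end{equation}

\emph{Step 2: distant means.} Suppose $|\bar s_v-\bar t_v|>\ln r$. By Lemma~\ref{lm:loc}, each posterior gives probability at least $1-3e^{-9/4}>1/2$ to the ball of radius $3$ about its mean. Restrict $P(\cdot,v)$ and $P'(\cdot,v)$ to these balls. Equation~\eqref{eq:mid} and the Pr\'ekopa--Leindler inequality give
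\begin{equation}
\sqrt{P(v)P'(v)}\le Ce^{-(\ln r-6)^2/8}\sum_{l=1}^{2r}\int P_l(t_*,v)\,dt_* .
\end{equation}
The right side has mass at most $1/r$ for large $r$, and $\bar\phi_v\le1$.

\emph{Step 3: nearby means.} Suppose $|\bar s_v-\bar t_v|\le\ln r$. By Lemma~\ref{lm:loc}, both posteriors have mean squared distance at most $C\ln^2r$ from $\bar s_v$. Take $\tau=r^{-1/3}$, and put $\varepsilon_v=\E_{\pi_v}\nu_\tau/r$ and $\varepsilon'_v=\E_{\pi'_v}\nu_\tau/r$. By Eq.~\eqref{eq:signs},
\begin{equation}
\bar\phi_v\le\Bigl(\frac1r\sum_i\phi_v(i)^2\Bigr)^{1/2}\le\sqrt{\varepsilon_v}+\sqrt{\varepsilon'_v}+Cr^{-1/6}\ln r .
\end{equation}
The function $P(v)\varepsilon_v$ has mass at most $2\tau$. Thus $\sqrt{PP'\varepsilon_v}\le\tau^{1/2}P'+\tau^{-1/2}P\varepsilon_v$ has mass at most $3r^{-1/6}$, and the same holds with $\varepsilon'_v$. Finally, $\sqrt{PP'}\le(P+P')/2$ has mass at most one. Adding the bounds of Steps 2 and 3 gives mass $O(r^{-1/6}\ln r)$, which is at most $r^{-1/7}$ for large $r$.
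\end{proof}

\subsection{Lemma~\ref{lm:box}}
\begin{proof}
Consider one batch first. Write $v=(v_1,\dots,v_M,v_0)$, where $v_0$ belongs to the index register. Let $P_0(t,v_0)$ be the density of that register, and let $P_0(\mathbf i,v_0)$ be its integral over the vectors whose signs specify $\mathbf i$. By construction,
\begin{equation}
\varrho_{x,a}(v)=\sum_{\mathbf i}P_0(\mathbf i,v_0)\prod_{l=1}^MP(v_l)\,\pi_{v_l}\bigl[\sgn s_{i_l}=(-1)^{a_l}\bigr].
\end{equation}
The same formula holds for $\varrho'_{y,b}(v)$ with $P'$, $\pi'$, and the sign $(-1)^{b_l+x_ly_l}$.

Bound the square root of each sum by the sum of the square roots. In the term with index lists $\mathbf i,\mathbf i'$, box $l$ can be violated only if $i_l\ne i'_l$, or if one of the two signs differs from the sign of the corresponding coordinate of $\bar s_{v_l}$. Let $J(\mathbf i)$ be the number of places where the sign string of $\mathbf i$ differs from that of $\bar t_{v_0}$. Then $i_l\ne i'_l$ for at most $J(\mathbf i)+J(\mathbf i')$ values of $l$. Summing over $a,b$ and using $e^\kappa\le3$, we find that the inner sum in the lemma is at most
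\begin{equation}\label{eq:factor}
\Xi(v_0)\prod_{l=1}^M\sqrt{P(v_l)P'(v_l)},\qquad
\Xi(v_0)=\Bigl(\sum_{\mathbf i}\sqrt{P_0(\mathbf i,v_0)}\,e^{\kappa J(\mathbf i)}W(\mathbf i)\Bigr)^2,
\end{equation}
where $W(\mathbf i)=\prod_l[1+3\phi_{v_l}(i_l)]$.

Fix $v_1,\dots,v_M$. For any positive probability distribution $q_{v_0}$ on index lists, the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\begin{equation}
\Xi(v_0)\le\int P_0(t,v_0)\frac{e^{2\kappa J}W^2}{q_{v_0}}\,dt\le\int P_0(t,v_0)\bigl(W^6+e^{6\kappa J}+q_{v_0}^{-3}\bigr)\,dt ,
\end{equation}
with $J,W,q_{v_0}$ evaluated at the signs of $t$. We bound the mass of each of the three terms as a function of $v_0$.

(i) Under $\mu$ the indices are independent and uniform, and $(1+3\phi)^6\le1+4^6\phi$ on $[0,1]$. The first term has mass at most $\prod_l(1+4^6\bar\phi_{v_l})$.

(ii) Equation~\eqref{eq:signs} with $\tau^2=48\kappa$ gives $e^{6\kappa J}\le e^{12\kappa\nu_\tau(t)}+e^{|t-\bar t_{v_0}|^2/4}$. By Lemma~\ref{lm:loc}, the second term has mass at most $[1+2\tau(e^{12\kappa}-1)]^{r'}+3$. This is bounded, because $\kappa^{3/2}r'=O(M^{-1/8}\ln M)$.

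(iii) Let $\mathcal N$ be an $r'^{-4}$-net of the two-dimensional disc $\{\bar t_{v_0}+e:\ Q_{v_0}e=0,\ |e|\le2\sqrt{r'}\}$, with $|\mathcal N|\le Cr'^9$. Choose $q_{v_0}$ proportional to $\sum_{t'\in\mathcal N}r'^{-\dist(t',t)}$, which depends only on the signs of $t$. The normalizing factor is $|\mathcal N|(1+1/r')^{r'}\le Cr'^9$. If $|Q_{v_0}(t-\bar t_{v_0})|\le r'^{-4}$, then some $t'\in\mathcal N$ is within $\tau'=2r'^{-4}$ of $t$, and so $\dist(t',t)\le\nu_{\tau'}(t)$. The other vectors $t$ have posterior probability at most $e^{-r'^2}$, and for them we use $\dist\le r'$. The third term therefore has mass at most
\begin{equation}
Cr'^{27}\bigl[\E_\mu r'^{3\nu_{\tau'}}+r'^{3r'}e^{-r'^2}\bigr]\le Cr'^{27}\bigl[(1+4/r')^{r'}+1\bigr].
\end{equation}

Altogether $\Xi$ has mass at most $Cr'^{27}\prod_l(1+4^6\bar\phi_{v_l})$. For $k$ batches, the inner sum in the lemma is bounded by the product of $k$ expressions of the form~\eqref{eq:factor}. Fix the outcome of the first group and sum over the outcomes of the second. This replaces each $\Xi$ by its mass bound. Apart from the factor $(Cr'^{27})^k$, we are left with a product of $kM$ functions $\sqrt{PP'}(1+4^6\bar\phi)$ on different data registers. Each has mass at most $1+4^6/M$, by Lemma~\ref{lm:twist} and $r\ge M^7$. Summing over the first group gives at most $[Cr'^{27}(1+4^6/M)^M]^k\le M^{28k}$.
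\end{proof}

\subsection{Lemma~\ref{lm:poly}}
\begin{proof}
(a) Let $k=\lceil\sqrt h\rceil$, let $K\ge2$ be an integer, and take the $k+2$ nodes $\mathcal V=\{0,1\}\cup\{Kj^2:1\le j\le k\}$. Set
\begin{equation}
w_n=\prod_{n'\in\mathcal V\setminus\{n\}}\frac1{n-n'},\qquad F(u)=\sum_{n\in\mathcal V}\frac{w_n}{w_0}u^n .
\end{equation}
Then $F(0)=1$ and $1/|w_0|=K^kk!^2$. The product of $|j^2-i^2|$ over $1\le i\le k$, $i\ne j$, equals $(k-j)!(k+j)!/(2j^2)$. Therefore
\begin{equation}
\Bigl|\frac{w_1}{w_0}\Bigr|=\prod_{j=1}^k\Bigl(1-\frac1{Kj^2}\Bigr)^{-1},\qquad
\Bigl|\frac{w_{Kj^2}}{w_0}\Bigr|=\frac{2\,k!^2}{(Kj^2-1)(k-j)!(k+j)!}\le\frac2{Kj^2-1}.
\end{equation}
So $\norm F\le2+C/K$, and we fix $K$ so that this is at most $2+\eta$. The number $w_0F(e^{-\tau})$ is the divided difference of order $k+1$ of $n\mapsto e^{-n\tau}$. By the mean value theorem for divided differences, for $0\le\tau\le4/h$ and large $h$,
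\begin{equation}
|F(e^{-\tau})|\le K^kk!^2\frac{\tau^{k+1}}{(k+1)!}\le(Kk\tau)^k\le e^{-k}.
\end{equation}
This range of $\tau$ covers $[1-2/h,1]$.

(b) Let $\varphi(u)=F(u^2)^{2q}$ and $g_q(u)=\int_{-1}^u\varphi\big/\int_{-1}^1\varphi$. Since $\varphi$ is even and nonnegative, $g_q\ge0$ on $[-1,1]$ and $g_q(u)+g_q(-u)=1$. Since $\norm F\le3$, we have $\norm\varphi\le9^q$, and $F(u^2)\ge1-2u^2\ge1/2$ for $|u|\le1/2$. Thus $\int_{-1}^1\varphi\ge4^{-q}$ and $\norm{g_q}\le1/2+36^q\le37^q$. On $[-1,-1+1/h]$, part (a) gives $g_q\le4^qe^{-2q\sqrt h}\le e^{-q\sqrt h}$.
\end{proof}

\subsection{Lemma~\ref{lm:compute}}
\begin{proof}
Any Boolean circuit can be evaluated on shared bits~\cite{vanDam}. XOR, NOT, and copying need no boxes. For AND, expand $(a_1\oplus b_1)(a_2\oplus b_2)$. The terms $a_1a_2$ and $b_1b_2$ are local, and each of the two cross terms uses one box. The result is correct if none of the circuit's boxes is faulty.

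Let $H=\{1,\dots,h\}$ and $H'=\{1,\dots,4h\}$ in $\mathbb F_p$, and index the tally by $H^d$. Alice writes her halves of the shared bits as signs and interpolates them by a polynomial $\hat a$ over $\mathbb F_p$ of degree less than $h$ in each of $d$ variables. Bob obtains $\hat b$ in the same way. For $0\le l\le d$, define
\begin{equation}
T_l(z_1,\dots,z_d)=\sum_{z'_1,\dots,z'_l\in H}(\hat a\hat b)(z'_1,\dots,z'_l,z_{l+1},\dots,z_d).
\end{equation}
Each $T_l$ has degree at most $2h-2$ in each variable, and $T_d$ is the constant $Nu\bmod p$. The protocol computes the binary digits of $T_l$ at all points of $H'^d$ as shared bits, for $l=0,\dots,d$ in turn.

For $T_0$ it uses one multiplication circuit per point. To obtain $T_l$, it uses one circuit for each line of $H'^d$ in direction $l$. On this line the correct values of $T_{l-1}$ form a Reed--Solomon codeword of length $4h$ in a code of distance $2h+2$. The circuit corrects up to $h$ wrong entries by the Berlekamp--Welch algorithm~\cite{GS}, sums the decoded values over $H$, and copies the sum to all $4h$ points. Its output on other inputs is irrelevant. The algorithm takes $\poly(h)$ field operations, so each circuit has size $(h\log p)^{O(1)}$ with an absolute exponent. Circuits with the same $l$ run in parallel. For fixed $d$ and large $h$, this gives the stated numbers of boxes and rounds.

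Let $n_l$ be the number of wrong entries in the table for $T_l$. Then $n_0\le\Gamma$. A line gives a wrong result only if its circuit has a faulty box or more than $h$ wrong inputs. Hence $n_l\le4h(\Gamma+n_{l-1}/h)$, and
\begin{equation}
n_d\le4^{d+1}h\Gamma\le N/(2h)
\end{equation}
for large $h$. The $j$th new tally consists of the $j$th digits of the final entries at the $N$ points of $H^d$. At most $N/(2h)$ of them differ from $\xi_j$.
\end{proof}

\subsection{Lemma~\ref{lm:kernel}}
\begin{proof}
Stage $0$ of the protocol consists of $N$ boxes with zero inputs, whose outputs form a tally with correlation $u_0$. Each of the stages $1,\dots,3d$ applies Lemma~\ref{lm:compute} in parallel to all tallies created so far. There are $(1+\lceil\log_2p\rceil)^{3d}=h^{o(1)}$ tallies in total. The bounds on boxes and rounds therefore hold with an absolute $c_0$. Call $(a,b)$ \emph{good} if $\err(a,b)\le\Gamma$ for the complete protocol.

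Let $L_i=h^{1/2+i/3}$. We construct functions $X_i$, depending only on the correlations of the tallies present after stage $i$, such that $|X_i|\le e^{-L_i}$ on good pairs. Start with $X_0=F(u_0)$. On good pairs $u_0\ge1-2\Gamma/N$, so Lemma~\ref{lm:poly}(a) gives the required bound. Also $\norm{X_0}_\pm\le2+\eta$, and
\begin{equation}
\E X_0\ge1-2\,\E|u_0|\ge1-2/\sqrt N .
\end{equation}

Suppose $X_i$ is given. Let $\xi=\xi(a,b)\in\{0,1\}^n$ list the binary digits of $Nu\bmod p$ for all tallies present after stage $i$, so that $n=h^{o(1)}$. This string determines $X_i$, and we write $X_i[\xi]$ for the value. Let $\mathcal G$ be the set of strings that occur on good pairs, and let $u_1,\dots,u_n$ be the correlations created in stage $i+1$. With $q=\lfloor L_i/(10n)\rfloor\ge1$, define
\begin{equation}
X_{i+1}=X_i-\sum_{\xi'\in\mathcal G}X_i[\xi']\prod_{j=1}^ng_q\bigl((-1)^{\xi'_j}u_j\bigr).
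\end{equation}
The coefficients $X_i[\xi']$ are constants of modulus at most $e^{-L_i}$. By Lemma~\ref{lm:poly}(b),
\begin{equation}
\norm{X_{i+1}-X_i}_\pm\le2^n\,37^{qn}e^{-L_i}\le e^{5qn-L_i}\le e^{-L_i/2}.
\end{equation}
For each $(a,b)$, the products over $j$ form a probability distribution on $\xi'\in\{0,1\}^n$. On a good pair, Lemmas~\ref{lm:poly}(b) and~\ref{lm:compute} show that it gives weight at least $1-ne^{-q\sqrt h}$ to the true string $\xi\in\mathcal G$. Hence, on good pairs and for large $h$,
\begin{equation}
|X_{i+1}|\le2ne^{-q\sqrt h}e^{-L_i}\le e^{-h^{1/3}L_i}=e^{-L_{i+1}}.
\end{equation}

Take $X=X_{3d}$. Then $L_{3d}\ge h^d$, and $\norm{X-X_0}_\pm\le3d\,e^{-\sqrt h/2}$ tends to zero. All three claims follow.
\end{proof}

\subsection{Theorem~\ref{th:main}}
\begin{proof}
\emph{The target.} Fix $d\ge4c_0+16$, take the protocol and the function $X$ of Lemma~\ref{lm:kernel}, and set $M=h^{4c_0+16}$. Add unused boxes with zero inputs until every round consists of whole batches. This preserves the three properties of $X$. The number of batches is
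\begin{equation}
T\le h^{d+c_0}/M+h^{c_0}\le2h^{d-3c_0-16},
\end{equation}
and the number of boxes is $S=TM$. Each round occupies two groups as in Lemma~\ref{lm:box}, and the rounds are placed in order to form the system $A$.

For $a\in\{0,1\}^S$, let $\varrho_a$ be the tensor product of Alice's batch operators with outputs $a$ and inputs $x(a)$. Define $\varrho'_b$ likewise. Both have trace $2^{-S}$. Let $\ket{\Phi_a}$ and $\ket{\Phi'_b}$ be unnormalized purifications of them on $A$ and a copy of $A$. For sign functions $\chi,\chi'$, define the unit vector
\begin{equation}
\ket{\psi_{\chi,\chi'}}=\frac1{\sqrt2}\sum_a\chi(a)\ket{\Phi_a}\ket{a,0}+\frac1{\sqrt2}\sum_b\chi'(b)\ket{\Phi'_b}\ket{b,1}.
\end{equation}
The purifying qubits, the label, and the branch bit form the last group $B$. The target is $\ket\psi=\ket{\psi_{1,1}}$.

\emph{The two states.} Take an optimal expansion~\eqref{eq:expand} of $X$. Let $\rho_\pm$ be the mixture of the states $\ket{\psi_{\chi_k,\pm\chi'_k}}$ with probabilities $c_k/\norm X_\pm$. Then
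\begin{equation}\label{eq:diff}
\rho_+-\rho_-=\frac1{\norm X_\pm}\sum_{a,b}X(a,b)\,\ket{\Phi_a}\bra{\Phi'_b}\otimes\ket{a,0}\bra{b,1}+\text{h.c.},
\end{equation}
and so
\begin{equation}
\bra\psi(\rho_+-\rho_-)\ket\psi=\frac{\E_{a,b}X}{\norm X_\pm}\ge\frac{1-\eta}{2+2\eta}\ge\frac12-\eta .
\end{equation}

\emph{Their distance.} Fix a grouped measurement. Once the outcomes and the outputs of all earlier rounds are fixed, both the measurement of a round and its inputs are fixed. We may therefore sum over the last round using Lemma~\ref{lm:box}, then over the preceding round, and so on. This gives
\begin{equation}\label{eq:total}
\sum_v\lambda_v\sum_{a,b}\sqrt{\varrho_a(v)\varrho'_b(v)}\,e^{\kappa\err(a,b)}\le M^{28T}.
\end{equation}
Every pair satisfies $|X(a,b)|\le\norm X_\pm e^{\kappa(\err(a,b)-\Gamma)}$. This is immediate if $\err(a,b)>\Gamma$. Otherwise it follows from $|X(a,b)|\le e^{-h^d}$ and $\norm X_\pm\ge\E X\ge1/2$. Moreover,
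\begin{equation}
\norm{\tr_A[E_v\ket{\Phi_a}\bra{\Phi'_b}]}_1=\lambda_v\sqrt{\varrho_a(v)\varrho'_b(v)},
\end{equation}
because $E_v$ has rank one. Combining Eqs.~\eqref{eq:grouped}, \eqref{eq:diff}, and~\eqref{eq:total} with $\kappa\Gamma=h^{d-3c_0-15}$, we find for large $h$ that
\begin{equation}\label{eq:final}
D_w(\rho_+,\rho_-)\le M^{28T}e^{-\kappa\Gamma}\le\exp\bigl(-\tfrac12h^{d-3c_0-15}\bigr),
\end{equation}
provided the groups are separated by $\lceil w\rceil$ idle qubits.

\emph{The number of qubits.} The systems $A$ and $B$ contain at most $4TM^{212}\le h^{d+c_1}$ qubits, where $c_1$ is an absolute positive constant. Choose $d$ so large that
\begin{equation}
\frac{d-3c_0-15}{d+c_1}>\alpha .
\end{equation}
This also gives $c_0/(d+c_1)<1-\alpha$. For given $m$, set $h=\lfloor(m/2)^{1/(d+c_1)}\rfloor$ and $w=m^\alpha$. Then $A$ and $B$ use at most $m/2$ qubits, and the gaps use at most $2h^{c_0}\lceil w\rceil=o(m)$. Append idle qubits to reach $m$. For large $m$, the right side of Eq.~\eqref{eq:final} is at most $e^{-m^\alpha}$.
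\end{proof}

To obtain a target with a small circuit, divide each half of $[-1,1]$ into $M^{212}$ equal cells, and replace each coordinate in the Bloch vectors by the center of its cell. Signs are unchanged. Every factor $1+n_j\cdot\beta$ is at least $1/2$ and changes by $o(M^{-212})$, so the bound of Lemma~\ref{lm:box} grows by at most $2^k$. Equation~\eqref{eq:final} absorbs this factor. Now purify by storing the cell of each coordinate in $O(\log M)$ qubits and giving each qubit of $A$ one partner. Each such pair is prepared by a gate controlled on $O(\log M)$ qubits, once the inputs $x(a)$ or $y(b)$ have been computed reversibly. With work qubits that are reset afterwards, the circuit has $\poly(m)$ one- and two-qubit gates.

\section{The LOCC conjecture without a window\label{app:conj}}

Conjecture~1 of Ref.~\cite{Wong} implies that $Z_{\mathcal M_m}(\ket\psi\bra\psi)\le2$ for every pure state. For this exact cost, a short argument suffices. It combines the correlation-tensor witness of Ref.~\cite{Badziag} with a net argument of the kind used in Ref.~\cite{BV}.

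\begin{proposition}
For all large $m$, some $m$-qubit state has $Z_{\mathcal M_m}(\ket\psi\bra\psi)\ge(9/8)^{m/2}/(2m)$.
\end{proposition}
\begin{proof}
Let $W=\sum_P\bra\psi P\ket\psi P$, where $P$ runs over the $3^m$ Pauli strings with no identity factor. Then $\tr W=0$ and $W(v)=2^m\bra\psi\bigotimes_jn_j\cdot\vec\sigma\ket\psi$. Let $\ket\psi$ be Haar random. L\'evy's lemma~\cite{Ledoux} says that for a traceless Hermitian $O$ of norm one, $|\bra\psi O\ket\psi|>\delta$ has probability at most $2e^{-c2^m\delta^2}$, with $c>0$ absolute. Take $\delta=m2^{-m/2}$ and a $1/(2m)$-net on each Bloch sphere. The product net has $e^{O(m\ln m)}$ points, and by multilinearity $\sup_v|W(v)|$ is at most twice the maximum on the net. Hence $\sup_v|W(v)|\le2m2^{m/2}$, except with probability $e^{-\Omega(m^2)}$.

The number $\bra\psi W\ket\psi$ lies in $[0,3^m]$ and has mean $3^m/(2^m+1)$. Some state therefore satisfies both the bound on $W(v)$ and $\bra\psi W\ket\psi\ge\frac12(3/2)^m$. Every LOCC measurement refines to elements $E_v$ with $\sum_v\lambda_v=1$. Since $W$ is traceless, an observable $O_i$ with outcome range $R_i$ has $|\tr(WO_i)|\le R_i\,m2^{m/2}$. Pairing any decomposition of $\ket\psi\bra\psi$ with $W$ gives $\frac12(3/2)^m\le m2^{m/2}\sum_i|f_i|R_i$.
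\end{proof}

\end{document}
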